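# Oracle inequalities for multiple penalty parameters without a ridge term or convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

For general penalties, known bounds on the cost of tuning several penalty parameters either require curvature in the training criterion or grow polynomially with the number of coefficients. We show that randomness in the covariates can replace curvature. For linear models with Gaussian covariates of any dimension and covariance, tuning $J$ penalty parameters on $n_V$ validation points adds order $\sigma\sqrt{J\log n/n_V}$ to the oracle error. The criterion is not perturbed, and the penalties need not be smooth or convex. In the nonconvex case, fits that nearly interpolate the training data must be discarded. We give extensions to log-concave designs, high-dimensional additive models and cross-validation, together with a matching lower bound. The proof bounds the entropy of the unperturbed fitted models, which answers a question of Feng and Simon for these designs.

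**Keywords:** cross-validation, metric entropy, nonconvex penalties, oracle inequality, random design.

## 1 Introduction

Consider $n$ independent and identically distributed pairs $(x_i,y_i)$ with

$$y_i=g^*(x_i)+\epsilon_i,\qquad \mathbb E[e^{t\epsilon_i}\mid x_i]\le e^{\sigma^2t^2/2}\quad\text{for all } t. \tag{1}$$

Divide them into a training set $T$ and a validation set $V$, of sizes $n_T$ and $n_V$. Write $\|h\|_B^2=|B|^{-1}\sum_{i\in B}h(x_i)^2$, with inner product $\langle\cdot,\cdot\rangle_B$. A penalized least squares *fit* at $\lambda$ is any global minimizer

$$\hat g\in\arg\min_{g\in\mathcal G}\ \tfrac12\|y-g\|_T^2+F_\lambda(g),\qquad F_\lambda=\sum_{j=1}^J\lambda_jP_j. \tag{2}$$

One chooses $\lambda$ to make the validation loss small. An oracle inequality compares the result with the best fit available.

For finitely many candidates, such inequalities are classical (Györfi et al., 2002; Wegkamp, 2003). Over a continuum, they follow from entropy bounds on the set of fits (Lecué and Mitchell, 2012). Feng and Simon (2016) obtain a near-parametric remainder by adding a ridge term $\frac w2\|g\|_{T\cup V}^2$ to each penalty. They take the penalties to be powers of semi-norms with suitable smoothness. Their entropy bound diverges as $w\to0$, and they leave the unperturbed problem (2) open. Feng and Simon (2020) assume instead that the fit is Lipschitz in $\lambda$, and verify this under conditions on the Hessian of the criterion.

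Other approaches use the form of the penalty. Pseudo-dimension bounds for tuning across problem instances cover semi-algebraic criteria and arbitrary data, but grow polynomially with the number of coefficients (Balcan et al., 2022; Le et al., 2026; Nguyen and Nguyen, 2026). The lasso path can have exponentially many pieces (Mairal and Yu, 2012), although with $p\le n$ covariates, design noise makes the number polynomial (Li and Singer, 2018). Miolane and Montanari (2021) show that cross-validation tunes the lasso consistently under Gaussian design.

We bound the entropy for (2) itself, with arbitrary penalties. The fit may be non-unique and discontinuous in $\lambda$. For Gaussian designs, the bound does not involve the dimension, the covariance or the penalties.

The main tool, Lemma 3, is a covering-number analogue of the smoothed bounds on discrete Pareto sets of Beier and Vöcking (2004) and Beier, Röglin and Vöcking (2007). Its change of variables is modeled on Minty's (1962) parametrization of monotone maps and Nazarov's (2003) displacement along normals. We also use Gaussian rotations, which Chatterjee, Dembo and Ding (2013) and Ota (2026) apply to the near-maximizers of a single Gaussian process.

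Section 2 states the upper bounds and Section 3 the lower bounds. Section 4 discusses their scope, and Section 5 contains the proofs.

## 2 Main Result

### 2.1 Training/Validation Split

We assume that $0\in\mathcal G$ and that each $P_j:\mathcal G\to[0,\infty)$ has $P_j(0)=0$. This allows powers of semi-norms, $\ell_q$ penalties with $0\le q<1$, and rank penalties. The truth $g^*$ need not lie in $\mathcal G$. The letters $C,c$ denote positive constants, absolute unless stated otherwise.

For $\kappa\ge e$, the penalty parameters range over

$$\Lambda=\{\lambda\in(0,\infty)^J:\ \max_j\lambda_j\le\kappa\min_j\lambda_j\}.$$

This cone contains every box $[\lambda_{\min},\kappa\lambda_{\min}]^J$. For $J=1$ it is the whole half-line.

**Definition 1.** *The entropy $H(u,\mathcal F)$ is the logarithm of the least number of $\|\cdot\|_V$-balls of radius $u$ that cover $\mathcal F$.*

**Definition 2.** *For a density $f$ on $\mathbb R^d$, put $f_t(a)=\inf_{\|h\|<t}f(a+h)$. For $L\ge1$, we call $f$ $L$-regular if $\int f_t\ge1-Lt$ for all $t>0$.*

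Fix a scale $G\ge\sigma$ and a threshold $0<\rho\le G$. Both enter only through logarithms, so $\rho=G/n^{100}$ is allowed. Each of the following settings specifies the *admissible* fits and a number $\Theta\ge1$.

**Setting 1 (Gaussian design).** The covariate is a centered Gaussian element of a separable Hilbert space, and $\mathcal G$ is any set of continuous linear functionals. A fit $g$ is admissible if $\|y-g\|_T>\rho$. Put $\Theta=G/\rho$.

**Setting 2 (regular design).** The covariate has an $L$-regular density on $\mathbb R^p$ with $\mathbb E\|x_i\|^2\le L^2$, and $\mathcal G$ is any set of linear functions. Admissibility is as in Setting 1. Put $\Theta=LG/\rho$.

**Convex case of Settings 1 and 2.** If $\mathcal G$ and all the $P_j$ are convex, every fit with $\|y-g\|_T>0$ is admissible. Put $\Theta=1$ in Setting 1 and $\Theta=L$ in Setting 2.

**Setting 3 (smooth models).** The covariate lies in a closed convex set $\mathcal X\subseteq\mathbb R^p$, and $(x_i,y_i)$ has an $L$-regular density. Here $G\ge1$, and every $g\in\mathcal G$ has $|g|\le G$, $\|\nabla g\|\le G$ and a $G$-Lipschitz gradient on $\mathcal X$. Fix $D\ge1$, and call a nonempty set $I\subseteq T$ *determining* if

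$$\|h\|_V\le D\max_{i\in I}\big(|h(x_i)|+\|\nabla h(x_i)\|\big)\quad\text{for all }h\in\mathcal G-\mathcal G .$$

A fit $g$ is admissible if $\{i\in T:|y_i-g(x_i)|>\rho\}$ is determining. Put $\Theta=pLDG^2/\rho$.

Let $\mathcal G(T)$ be the set of all admissible fits at all $\lambda\in\Lambda$, including ties. For $0<\delta<1/2$, put

$$\Gamma=\frac{n\,\Theta\,G\log\kappa}{\sigma\delta}.$$

**Theorem 1.** *In each setting, with probability at least $1-\delta$, the following holds provided $\|y\|_T,\|y\|_V\le G$. For all $\hat g,\tilde g\in\mathcal G(T)$ with $\|\tilde g\|_V\le G$ and $\|y-\hat g\|_V\le\|y-\tilde g\|_V$,*

$$\|\hat g-g^*\|_V\le\|\tilde g-g^*\|_V+C\sigma\sqrt{\frac{J\log\Gamma}{n_V}}. \tag{3}$$

*Proof sketch (the full proof is in Section 5).* After rounding the ratios of the $\lambda_j$, each fit is nearly Pareto optimal for the training loss and one of finitely many fixed penalties. Models that respond differently to a small change in the covariates rarely remain nearly tied. A volume argument turns this into an entropy bound, and the basic inequality gives (3). □

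Applying Theorem 1 to a minimizer of the validation loss gives the usual form.

**Corollary 1.** *Suppose $G/\sigma$, $\Theta$, $\log\kappa$ and $1/\delta$ are at most $n^b$. Let $\hat g$ minimize the validation loss over $\mathcal G(T)$. With probability at least $1-\delta-\Pr(\|y\|_T\vee\|y\|_V>G)$,*

$$\|\hat g-g^*\|_V\le\inf_{g\in\mathcal G(T),\ \|g\|_V\le G}\|g-g^*\|_V+C_b\,\sigma\sqrt{\frac{J\log n}{n_V}}.$$

The ratios between penalty parameters may thus be exponentially large in $n$.

Theorem 1 rests on the following property. *For each $0<u\le G$ and $0<\delta<1/2$, with probability at least $1-\delta$, if $\|y\|_T\le G$ then*

$$H\big(u,\{g\in\mathcal G(T):\|g\|_V\le G\}\big)\le CJ\log\frac{n\Theta G\log\kappa}{u\delta}. \tag{4}$$

We treat linear and nonlinear models in turn.

#### 2.1.1 Linear models

**Lemma 1.** *Property (4) holds in Settings 1 and 2, including their convex cases.*

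In the convex case, all fits are admissible unless a model with zero penalty interpolates the training data. Indeed, if $\hat g$ interpolates, then $(1-t)\hat g$ has criterion at most $t^2\|y\|_T^2/2+(1-t)F_\lambda(\hat g)$. Taking $t$ small forces $F_\lambda(\hat g)=0$. Theorem 1 therefore covers ordinary validation of the weighted lasso, the sparse group lasso and any other sum of norms.

Setting 2 includes log-concave designs. Suppose $f$ is log-concave on $\mathbb R^p$ and $f\ge e^{-b}\sup f$ on the ball of radius $r$ about $0$. For $s=t/r<1$ and $\|h\|<t$,

$$f((1-s)x+h)\ge f(x)^{1-s}f(h/s)^s\ge e^{-bs}f(x).$$

Hence $\int f_t\ge(1-s)^pe^{-bs}\ge1-(p+b)t/r$. In particular, the standard normal density is $2p$-regular.

Every isotropic log-concave density satisfies this hypothesis with $r=1/9$ and $b=Cp$ (Lovász and Vempala, 2007, Theorem 5.14). A linear change of coordinates can be absorbed into $\mathcal G$ and the $P_j$. So for any centered log-concave density we may take $L=Cp$, whatever its covariance.

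Regularity is preserved by translations and mixtures. Setting 2 thus also covers any square-integrable design observed with independent, spherical Gaussian measurement error.

#### 2.1.2 Smooth nonlinear models

**Lemma 2.** *Property (4) holds in Setting 3.*

The density condition holds with $L=L_1+2GL_2$ if $g^*$ is $G$-Lipschitz and $x_i,\epsilon_i$ are independent with $L_1$- and $L_2$-regular densities. To see this, take the infimum in Definition 2 separately in the two factors of the joint density.

For an example, let $\mathcal X=[0,1]^p$, with marginal densities at least $1/2$. Let $\mathcal G$ consist of additive functions that obey the bounds of Setting 3 and whose components are cubic splines on $k$ equal intervals. The dimension, about $pk$, may far exceed $n$.

Cut each interval into five equal pieces. If $n_T\ge Ck\log(pk/\delta)$, Chernoff's bound shows that, with probability $1-\delta$, every piece contains at least $n_T/(20k)$ training values of every covariate. Any $I$ that omits fewer points than this meets every piece. The derivative of a component is quadratic on each interval. Lagrange interpolation at points in the first, third and fifth pieces bounds it by $75\max_{i\in I}\|\nabla h(x_i)\|$. So $I$ is determining with $D=76p$.

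A fit is therefore admissible whenever fewer than $n_T/(20k)$ of its residuals lie in $[-\rho,\rho]$. Accurate fits pass this test. With $\mathcal N(0,\sigma^2)$ errors, fewer than $n_T/(40k)$ training errors have size below $\sigma/(80k)$, with probability $1-\delta$. If $\rho\le\sigma/(160k)$, Markov's inequality then shows that every fit with $\|g-g^*\|_T\le c\sigma k^{-3/2}$ is admissible. For $k\asymp n^{1/5}$, this includes fits attaining the usual rate $n^{-2/5}$.

### 2.2 Cross-Validation

The entropy bound also controls prediction error at a new covariate. Divide the data into $K\ge2$ folds $V_k$ of size $n_V=n/K$, with complements $T_k$. Let $\hat g_k$ be a fit on $T_k$ at a data-dependent $\hat\lambda\in\Lambda$. Let $\tilde g_k$ be a fit at a fixed $\tilde\lambda$, computed from $T_k$ alone. All choices are assumed measurable. Write $\|g\|_{L_2}^2=\mathbb E g(x)^2$.

**Theorem 2.** *In Setting 1 or its convex case, suppose $g^*$ is a continuous linear functional and $\|g\|_{L_2}\le G$ on $\mathcal G\cup\{g^*\}$. Suppose also that $\psi:=\sqrt{J\log\Gamma/n_V}\le c$. With probability at least $1-\delta$, if every $\hat g_k$ is admissible and $\sum_k\|y-\hat g_k\|_{V_k}^2\le\sum_k\|y-\tilde g_k\|_{V_k}^2$, then*

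$$\Big\|\frac1K\sum_k\hat g_k-g^*\Big\|_{L_2}\le(1+C\psi)\Big(\frac1K\sum_k\|\tilde g_k-g^*\|_{L_2}^2\Big)^{1/2}+C\sigma\psi .$$

The bound $G$ enters only logarithmically. In the corresponding theorem of Feng and Simon (2020), a uniform Orlicz bound on the excess loss multiplies the remainder.

## 3 Lower Bounds

In the convex Gaussian case, the remainder in (3) has the optimal order. This includes its logarithmic dependence on the sample size, the signal strength and $\log\kappa$.

**Theorem 3.** *For each $\gamma\in(0,1)$ there are $c,n_0>0$ with the following property. Let $n_T=n_V=n/2$, $n\ge n_0$, $s\ge1$ and $\Gamma_0=ns\log\kappa$. Suppose $2\le J\le n^{1-\gamma}$ and $J\log\Gamma_0\le cn$. There are a standard Gaussian design, a vector space $\mathcal G$ of linear functions and semi-norms $P_1,\dots,P_J$ such that the following holds under independent $\mathcal N(0,\sigma^2)$ errors. For every estimator $\check g$, some $g^*\in\mathcal G$ with $\|g^*\|_{L_2}\le2s\sigma$ satisfies, with probability at least $1/2$,*

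$$\|\check g-g^*\|_V\ge\inf_{g\in\mathcal G(T)}\|g-g^*\|_V+c\sigma\sqrt{\frac{J\log\Gamma_0}{n}}.$$

Two examples with $J=2$ and $\kappa=e$ explain the assumptions.

**Example 1 (some condition on the design is necessary).** Work in $\mathbb R^{n_V+3}$, with $x_i=e_0$ for $i\in T$ and $x_i=e_i$ for $i\in V=\{1,\dots,n_V\}$. Let $g^*=1$ at these points, and let the errors be $\pm2$ with equal probability. For $z\in\{\pm1\}^V$, choose distinct $t_z\in[1,3/2]$ and put $b_z=(1,z,t_z,1/t_z)$. Let $\mathcal G$ be the convex hull of $0$ and the $b_z$. Let $P_1,P_2$ be the absolute values of the last two coefficients.

At $\lambda=(1/t_z,t_z)/n$, the penalty of $b_{z'}$ is uniquely smallest at $z'=z$, where it equals $2/n$. The fit is therefore $\hat c\,b_z$, where $\hat c$ does not depend on $z$ and tends to $1$ in probability as $n_T,n_V\to\infty$.

Taking $z=(1,\dots,1)$ shows that the oracle error tends to zero. Taking $z_i=\operatorname{sign}(y_i)$ gives $\|y-g\|_V\to\sqrt2$, whereas $\|y-g^*\|_V=2$. The selected fit thus has error at least $2-\sqrt2-o_P(1)$, although the problem is convex.

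**Example 2 (nonconvex interpolants must be discarded).** Take $g^*=0$, Gaussian errors and a standard Gaussian design in $\mathbb R^{mn_T}$. Let $\mathcal G$ be the union of $m$ coordinate subspaces on disjoint blocks of size $n_T$. On the nonzero vectors of the $k$th subspace, put $(P_1,P_2)=(t_k,1/t_k)$, with distinct $t_k\in[1,3/2]$.

Large $\lambda$ gives the fit $0$, which has no error. A small multiple of $(1/t_k,t_k)$ gives the interpolant in the $k$th subspace. Given $y$, the validation predictions of these interpolants are independent and identically distributed, with full support. As $m\to\infty$ with $n$ fixed, the smallest validation loss tends to zero. The error of the selected fit then tends to $\|\epsilon\|_V$.

## 4 Discussion

Under a continuous random design, the set of fits can have low entropy even when the fit jumps as $\lambda$ varies. Theorem 1 is uniform over pairs of fits, so it also applies to an incomplete search over $\lambda$. The returned fit competes with every bounded admissible fit whose validation loss it matches or beats.

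For nonconvex penalties, the proof uses linearity in $\lambda$ only to obtain (8) below. SCAD and MCP with a fixed shape parameter satisfy $p_\lambda\le p_{\lambda'}\le(\lambda'/\lambda)^2p_\lambda$ for $\lambda\le\lambda'$, so a geometric grid gives (8) for them too. Theorem 1 therefore covers their usual parametrization over a box, with $\kappa=e\vee(\lambda_{\max}/\lambda_{\min})$.

The results have three limits. They concern global minimizers of the training criterion. They do not cover arbitrary fixed designs, where Example 1 shows that something like the ridge term of Feng and Simon is needed. Finally, the nonlinear result requires values and gradients at the training points to determine the model.

## 5 The Proofs

### 5.1 Counting nearly Pareto optimal points

**Lemma 3.** *Let $A\ge10$ and $\eta=A^{-12}$. Let $a$ have an $A$-regular density $f$ on $\mathbb R^d$, and let $\Omega\subseteq\mathbb R^d$ be closed and convex. Let $M$ be an $m\times d$ matrix with $m\le A$ and $\|M\|_{\rm op}\le A$. Let $S$ be countable and $F:S\to\mathbb R$ arbitrary. For $s\in S$, let $\ell_s:\Omega\to\mathbb R$ have an $A$-Lipschitz gradient, and put $z_s(a)=M\nabla\ell_s(a)$.*

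*Call $s$ efficient at $a\in\Omega$ if $|\ell_s(a)|\le A$, $\|z_s(a)\|\le1$, and*

$$\ell_{s'}(a)-\ell_s(a)\notin(\eta,1/A)\quad\text{for all } s'\in S\text{ with }F(s')\le F(s). \tag{5}$$

*Let $N(a)$ be the largest number of efficient points whose vectors $z_s(a)$ are pairwise more than $2/A$ apart, with $N=0$ outside $\Omega$. Then the event $E=\{f_{A^{-2}}(a)\ge f(a)/2\}$ satisfies*

$$\Pr(E^c)\le2/A,\qquad \mathbb E[N(a)1_E]\le12A^{13}.$$

*Proof.* Put $t=A^{-2}$ and $\tau=A^{-8}$. First, $\Pr(E^c)\le2\int(f-f_t)\le2/A$.

Let $Z(a)$ be the union of the open balls of radius $1/A$ about $z_s(a)$, over efficient $s$. If $\omega$ is the volume of one ball, then $\operatorname{vol}Z(a)\ge\omega N(a)$. Every $v\in Z(a)$ has $\|v\|\le2$, so $\|\tau M^\top v\|<t$ and $f_t(a)\le f(a+\tau M^\top v)$. Substituting $b=a+\tau M^\top v$ for each fixed $v$ gives

$$\omega\int Nf_t\le\int f(b)\,\operatorname{vol}\{v:v\in Z(b-\tau M^\top v)\}\,db. \tag{6}$$

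Fix $b$. Consider all pairs $(v,s)$ such that $s$ is efficient at $a=b-\tau M^\top v$ and $\|v-z_s(a)\|<1/A$. Give each pair the value $\ell_s(a)+\tau\|v\|^2/2\in[-A,A+1]$. Sort the pairs into at most $3A^{13}$ classes, so that values within a class differ by at most $\eta$.

Take $(v,s)$ and $(v',s')$ in one class, with $F(s)\le F(s')$. Write $a,a'$ for the associated points and $z=z_s(a)$. Since $\|a-a'\|\le4\tau A$, Taylor's theorem gives

$$|\ell_s(a')-\ell_s(a)-\tau\langle v-v',z\rangle|\le8\tau^2A^3\le\eta .$$

Combining this with the closeness of the two values,

$$\ell_s(a')-\ell_{s'}(a')=\frac\tau2\big(\|v'-z\|^2-\|v-z\|^2\big)+e,\qquad |e|\le2\eta .$$

The right side is at most $9\tau/2+2\eta<1/A$. Because $s'$ is efficient at $a'$, (5) forces the left side to be at most $\eta$. Hence

$$\|v'-z\|^2\le A^{-2}+6\eta/\tau=A^{-2}(1+6A^{-2}). \tag{7}$$

Choose a sequence of pairs in the class along which $F$ decreases to its infimum, taking a constant sequence if the infimum is attained. Pass to a subsequence along which $z$ converges. Each $v'$ in the class satisfies (7) for all late terms, and hence for the limit.

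All the $v'$ in a class therefore lie in one ball, of volume at most $(1+6A^{-2})^{m/2}\omega\le2\omega$. By (6), $\int Nf_t\le6A^{13}$. Finally, $f\le2f_t$ on $E$. □

The event $E$ does not depend on $S$, $F$ or the $\ell_s$. We can therefore apply the lemma many times with the same $a$ and pay for $E^c$ only once.

### 5.2 Proof of the entropy bounds

We begin with two reductions common to Lemmas 1 and 2. For a large absolute constant $C_0$, put

$$A=\Big(\frac{C_0n\Theta G}{u\delta}\Big)^2,\qquad\eta=A^{-12},\qquad\zeta=A^{-13}.$$

*Rounding the penalty parameters.* Let $\mathcal M$ consist of the vectors in $[1,\kappa]^J$ whose coordinates are integer powers of $1+\zeta$. Then $|\mathcal M|\le(3\log\kappa/\zeta)^J$. For $\lambda\in\Lambda$, choose $\mu\in\mathcal M$ with $\mu_j\le\lambda_j/\min_l\lambda_l\le(1+\zeta)\mu_j$. Since the penalties are nonnegative,

$$F_\mu(g)\le F_\mu(g')\quad\Longrightarrow\quad F_\lambda(g)\le(1+\zeta)F_\lambda(g'). \tag{8}$$

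Suppose $\|y\|_T\le G$. Let $\hat g$ be a fit at $\lambda$, with residual $r=y-\hat g$. Comparison with $0$ gives $\|r\|_T\le G$ and $F_\lambda(\hat g)\le G^2/2$. Optimality of $\hat g$ and (8) then give

$$F_\mu(g)\le F_\mu(\hat g)\quad\Longrightarrow\quad\|y-g\|_T^2\ge\|r\|_T^2-\zeta G^2. \tag{9}$$

*Passing to a countable class.* Give $\mathcal G$ the norm topology in Settings 1 and 2. In Setting 3, use locally uniform convergence of functions and gradients. Both topologies are separable and metrizable.

From each nonempty set in a countable base, select a sequence that minimizes $F_\mu$ on that set, including a minimizer if there is one. This gives a nonrandom countable set $\mathcal G_\mu$. Every $g\in\mathcal G$ is a limit of elements $g_k\in\mathcal G_\mu$ with $F_\mu(g_k)\le F_\mu(g)$.

Below, $F=F_\mu$ and $S$ is the intersection of $\mathcal G_\mu$ with an open set. For a fit $\hat g$ in that open set, we will check that

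$$|\ell_{\hat g}|<A,\qquad\|z_{\hat g}\|<1,\qquad \ell_g-\ell_{\hat g}\notin(\eta/2,\,2/A)\ \text{ for all }g\in S\text{ with }F_\mu(g)\le F_\mu(\hat g), \tag{10}$$

where all functions are evaluated at the realized $a$. The approximants of $\hat g$ are then eventually efficient. So $z_{\hat g}$ lies within $2/A$ of one of the $N(a)$ points of a largest separated family. These points will be the centers of our cover. They come from a countable set and can be chosen measurably.

**Proof of Lemma 1.** Rescale the responses, models and penalties so that $G=1$. Put $\rho_*=\rho$ in general and $\rho_*=1$ in the convex case.

*Step 1: reduction to one observation.* For $i\in T$, define

$$R_i(g)^2=\frac1{n_T}\sum_{l\in T\setminus\{i\}}(y_l-g(x_l))^2 .$$

Suppose $\|y\|_T\le1$, and let $\hat g$ be an admissible fit with $\|\hat g\|_V\le1$. Give it the label $(\mu,i,\xi,q)$, where

- $\mu$ is the rounded penalty parameter;
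- $i$ maximizes $|r_i|$ over $T$, and $\xi=\operatorname{sign}(r_i)$;
- $q$ is the multiple of $\zeta$ with $R_i(\hat g)<q\le R_i(\hat g)+\zeta$.

There are at most $4n|\mathcal M|/\zeta$ labels. Note that $|r_i|\ge\|r\|_T$, $\|\hat g\|_T\le2$ and $|\hat g(x_i)|\le2\sqrt n$.

For each label, let $S=\{g\in\mathcal G_\mu:R_i(g)<q\}$. This set depends only on the training observations other than $i$. Take $g\in S$ with $F_\mu(g)\le F_\mu(\hat g)$, and put $\phi=\xi(g(x_i)-\hat g(x_i))$. We claim that

$$\phi\notin(4n\zeta/\rho_*,\ \rho_*). \tag{11}$$

In the general case, we have $R_i(g)^2\le R_i(\hat g)^2+3\zeta$. Together with (9), this gives $(|r_i|-\phi)^2\ge r_i^2-4n\zeta$, that is, $\phi(2|r_i|-\phi)\le4n\zeta$. If $0<\phi<\rho$, then $2|r_i|-\phi\ge\rho$, and (11) follows.

In the convex case, $\hat g$ minimizes the training loss over the convex set $\{g'\in\mathcal G:F_\lambda(g')\le F_\lambda(\hat g)\}$. By (8) and convexity, this set contains $g/(1+\zeta)$. The first-order condition gives

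$$\langle r,g-\hat g\rangle_T\le\zeta\langle r,\hat g\rangle_T\le2\zeta\|r\|_T .$$

On the other hand, Cauchy–Schwarz on the coordinates other than $i$ gives

$$\langle r,g-\hat g\rangle_T\ge\frac{|r_i|\phi}{n_T}+R_i(\hat g)\big(R_i(\hat g)-R_i(g)\big)\ge\frac{|r_i|\phi}{n_T}-\zeta\|r\|_T .$$

Since $|r_i|\ge\|r\|_T>0$, we get $\phi\le3n\zeta$. This proves (11).

*Step 2: regular designs.* Fix a label and condition on all observations other than $i$. Let $X_V$ be the validation design matrix. Apply Lemma 3 with

$$a=x_i,\qquad\Omega=\mathbb R^p,\qquad\ell_g(a)=\xi g(a),\qquad M=X_V/(2\sqrt{n_V}).$$

By Markov's inequality, $\|M\|_{\rm op}\le A$ except with probability $L^2/A^2$. We have $\|z_{\hat g}\|\le1/2$ and $\|g-g'\|_V=2\|z_g-z_{g'}\|$. Every fit with this label satisfies (10), by (11) and the choice of $A$. The response $y_i$ appears in none of $S$, $\ell_g$ and $M$, so its dependence on $x_i$ does not matter.

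*Step 3: Gaussian designs.* Fix a label, and put $W=V\cup\{i\}$ and $m=n_V+1$. Draw a Haar orthogonal $m\times m$ matrix $U$ and a chi variable $\chi$ with $m$ degrees of freedom, independently of each other and of the data. Use the same draws for all labels with the same $i$.

Let $x^0=U^\top(x_l)_{l\in W}$, where the matrix acts on the observation index. By Gaussian rotation invariance, $U$ is independent of the pair formed by $x^0$ and the other training observations. Condition on that pair. Then $a=\chi U^\top e_i$ is standard normal in $\mathbb R^m$, so its density is $A$-regular.

Put $\theta_g=(g(x_l^0))_{l\in W}$. By linearity, $(g(x_l))_{l\in W}=U\theta_g$. Apply Lemma 3 with

$$\Omega=\mathbb R^m,\qquad\ell_g(a)=\xi\langle a,\theta_g\rangle,\qquad M=I_m/(3\sqrt n).$$

At the realized $a$, we have $\ell_g=\xi\chi g(x_i)$. Also $\|\theta_{\hat g}\|^2\le n_V+4n\le5n$, so $\|z_{\hat g}\|<1$. Moreover, $\|g-g'\|_V\le3\sqrt n\,\|z_g-z_{g'}\|$.

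Except with probability $A^{-1/2}+n/A$, we have $A^{-1/2}\le\chi\le A^{1/2}$. Since $A^{1/2}\ge8n/\rho_*$, multiplying (11) by $\chi$ then gives (10).

*Step 4: summing over labels.* The exceptional events, including $E^c$, depend on the label only through $i$. For large $C_0$, their union has probability at most $\delta/2$.

By Lemma 3 and Markov's inequality, outside a further event of probability $\delta/2$, the counts $N$ over all labels sum to at most $96nA^{26}|\mathcal M|/\delta$. Every fit under consideration lies within $6\sqrt n/A\le u$ of one of these centers in $\|\cdot\|_V$. Taking logarithms proves (4). □

**Proof of Lemma 2.** Let $a=(x_i,y_i)_{i\in T}$. Taking the infimum in Definition 2 factor by factor shows that its density is $n_TL$-regular. For each $\mu\in\mathcal M$, apply Lemma 3 with

$$\Omega=\{a:\text{all }x_i\in\mathcal X,\ \|y\|_T\le G\},\quad S=\mathcal G_\mu,\quad\ell_g(a)=-\tfrac12\|y-g\|_T^2,\quad M=\frac{I_{n_T(p+1)}}{5G^2}.$$

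The $i$th block of $\nabla\ell_g$ is $n_T^{-1}(y_i-g(x_i))(\nabla g(x_i),-1)$. On $\Omega$, we have $|\ell_g|\le2G^2$ and $\|\nabla\ell_g\|\le4G^2$, and $\nabla\ell_g$ is $6G^2$-Lipschitz. The hypotheses of Lemma 3 thus hold by the choice of $A$. Condition (10) follows from (9), since $\zeta G^2\le\eta$.

With probability at least $1-\delta$, there are therefore at most $24A^{13}|\mathcal M|/\delta$ centers, and every fit $\hat g$ has a center $g$ with $\|z_{\hat g}-z_g\|\le2/A$. Put $h=\hat g-g$ and $\nu=10nG^2/A$. Comparing the $i$th blocks gives

$$|h(x_i)|\le\nu,\qquad|r_i|\,\|\nabla h(x_i)\|\le\nu+G\nu .$$

If $\hat g$ is admissible, the indices with $|r_i|>\rho$ are determining. Hence $\|h\|_V\le3DG\nu/\rho\le u$, which proves (4). □

### 5.3 Proof of Theorem 1

Apply (4) with $3G$ in place of $G$, radius $u=\sigma\delta/n$ and failure probability $\delta/3$. Condition on the training data, the validation covariates and the resulting cover. The cover has at most $N$ centers, where $\log N=CJ\log\Gamma$. Put $\Delta=\sigma\sqrt{2\log(6N/\delta)/n_V}$.

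By (1) and a union bound, every center $g$ satisfies $|\langle\epsilon,g-g^*\rangle_V|\le\Delta\|g-g^*\|_V$, except with probability $\delta/3$. Also $\|\epsilon\|_V^2\le3\sigma^2/\delta$, except with probability $\delta/3$. On these events, $u\le\Delta$ and $u\|\epsilon\|_V\le\Delta^2$. Passing to the nearest center gives

$$|\langle\epsilon,g-g^*\rangle_V|\le\Delta\|g-g^*\|_V+2\Delta^2\quad\text{for all }g\in\mathcal G(T)\text{ with }\|g\|_V\le3G. \tag{12}$$

This applies to $\tilde g$. It also applies to $\hat g$, since $\|\hat g\|_V\le\|y\|_V+\|y-\tilde g\|_V\le3G$.

Write $\hat e=\|\hat g-g^*\|_V$ and $\tilde e=\|\tilde g-g^*\|_V$. Expanding $\|y-\hat g\|_V^2\le\|y-\tilde g\|_V^2$ and using (12),

$$\hat e^2\le\tilde e^2+2\Delta(\hat e+\tilde e)+8\Delta^2. \tag{13}$$

Thus $(\hat e-\Delta)^2\le(\tilde e+\Delta)^2+8\Delta^2$, and so $\hat e\le\tilde e+5\Delta$. □

### 5.4 Proof of Theorem 2

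For each fold, draw a fresh set $V_k'$ of $n_V$ covariates and put $W_k=V_k\cup V_k'$. We use a bounded number of events per fold, each with failure probability $c\delta/K$. Since $K\le n$, this changes $\log\Gamma$ only by a constant factor.

The fit $\tilde g_k$ is independent of $V_k$, and $\hat g_k$ is independent of $V_k'$. Chi-squared tail bounds give

$$\|\tilde g_k-g^*\|_{V_k}\le(1+C\psi)\|\tilde g_k-g^*\|_{L_2},\qquad\|\hat g_k-g^*\|_{L_2}\le(1+C\psi)\|\hat g_k-g^*\|_{V_k'}. \tag{14}$$

By Markov's inequality, $\|y\|_{T_k}$, $\|y\|_{V_k}$, $\|\tilde g_k\|_{V_k}$ and $\|\hat g_k\|_{V_k'}$ are all at most $C\Gamma G$. The assumed comparison of losses then bounds $\|\hat g_k\|_{V_k}$ and $\|\hat g_k\|_{W_k}$ by $G'=C\Gamma^2G$.

Derive (12) in each fold with $G'$ in place of $G$, adding $\tilde g_k$ to the centers. Averaging over folds and using Cauchy–Schwarz gives (13) for the root mean square errors. Hence

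$$\Big(\frac1K\sum_k\|\hat g_k-g^*\|_{V_k}^2\Big)^{1/2}\le\Big(\frac1K\sum_k\|\tilde g_k-g^*\|_{V_k}^2\Big)^{1/2}+C\sigma\psi. \tag{15}$$

It remains to compare $V_k'$ with $V_k$. As in Step 3, write the covariates in $W_k$ as $Ux^0$, where $U$ is Haar and independent of $(x^0,T_k)$. Apply Lemma 1 with validation covariates $x^0$, bound $G'$ and radius $\sigma/n$. It covers the error vectors $((g-g^*)(x_l^0))_l$ of the admissible fits with $\|g\|_{W_k}\le G'$. There are at most $\Gamma^{CJ}$ centers, and they are independent of $U$.

For a nonzero center $z$, the ratio of the squared norms of the two halves of $Uz$ is distributed as a ratio of independent $\chi^2_{n_V}$ variables. Since $g^*$ is linear, $U$ maps error vectors on $x^0$ to error vectors on $W_k$. A union bound over the centers therefore gives, for all these fits,

$$\|g-g^*\|_{V_k'}\le(1+C\psi)\|g-g^*\|_{V_k}+C\sigma/n .$$

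Apply this to $\hat g_k$ and combine it with (14) and (15). Convexity of $\|\cdot\|_{L_2}^2$ completes the proof. □

### 5.5 Proof of Theorem 3

*Construction.* By scaling, take $\sigma=1$. Put

$$q=\lfloor J/2\rfloor,\qquad m=\lceil\Gamma_0^{\gamma/5}\rceil,\qquad h=\frac{\log\kappa}{2m},\qquad\alpha^2=\frac{\log m}{40n}.$$

Index the coordinates by $0$ and $(j,l)\in[q]\times[m]$, and write $X_{jl}$ for the covariate with index $(j,l)$. Identify linear functions with their coefficients, and define

$$\mathcal G=\Big\{\beta:\sum_l\beta_{jl}=\alpha\beta_0/s\ \text{ for all }j\Big\},$$

$$P_{2j-1}(\beta)=\sum_le^{hl}|\beta_{jl}|,\qquad P_{2j}(\beta)=\sum_le^{-hl}|\beta_{jl}| .$$

If $J$ is odd, put $P_J=0$. For $k\in[m]^q$, let $b_k=se_0+\alpha\sum_je_{jk_j}$. Then $b_k\in\mathcal G$ and $s\le\|b_k\|\le2s$.

*The oracle is accurate.* Suppose $g^*=b_k$. Put $B=s/(\alpha\sqrt{qn})$ and choose $\lambda_{2j-1}=\frac B2e^{-hk_j}$ and $\lambda_{2j}=\frac B2e^{hk_j}$. If $J$ is odd, put $\lambda_J=B/2$. Then $\lambda\in\Lambda$.

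Every $\beta\in\mathcal G$ has the form $tb_k+\sum_j\sum_{l\ne k_j}\beta_{jl}(e_{jl}-e_{jk_j})$, with $t=\beta_0/s$. In these coordinates,

$$F_\lambda(\beta)=B\sum_{j,l}\cosh(h(l-k_j))|\beta_{jl}|\ \ge\ st\sqrt{q/n}+\frac{Bh^2}2\sum_j\sum_{l\ne k_j}|\beta_{jl}|, \tag{16}$$

with equality at $\beta=tb_k$ for $t\ge0$. Let $\hat t$ minimize $\frac12\|y-tg^*\|_T^2+st\sqrt{q/n}$, so that

$$\hat t-1=\frac{\langle\epsilon,g^*\rangle_T-s\sqrt{q/n}}{\|g^*\|_T^2}.$$

By Bernstein's inequality and a union bound, the following hold together with probability at least $0.9$:

- $\|g^*\|_T$ and $\|g^*\|_V$ lie in $[s/2,4s]$, and $\|\epsilon\|_T\ge1/2$;
- $|\langle\epsilon,g^*\rangle_T|\le Cs/\sqrt n$;
- $|\langle\epsilon,X_{jl}\rangle_T|+|\langle g^*,X_{jl}\rangle_T|/s\le C\sqrt{\log(qm)/n}$ for all $j,l$.

On this event, $s|\hat t-1|\le C\sqrt{q/n}$. For $n\ge n_0$, it follows that $\hat t>0$ and that $r=y-\hat tg^*$ has $\|r\|_T\ge1/4$. Moreover,

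$$|\langle r,X_{jl}-X_{jk_j}\rangle_T|\le C\sqrt{\log(qm)/n}\le Bh^2/2 .$$

The last inequality holds for $n\ge n_0$ because $s\sqrt{n/q}\,\log^2\kappa\ge\Gamma_0^{\gamma/2}$, whereas $m^2\log(qm)\le C\Gamma_0^{2\gamma/5}\log\Gamma_0$.

Thus $\hat tb_k$ satisfies the optimality conditions for the convex criterion obtained by replacing $F_\lambda$ with the right side of (16). Equality holds in (16) at that point, so it also minimizes (2). It is an admissible fit, and its error is at most $C\sqrt{q/n}$.

*No estimator is as accurate.* A Hamming ball of radius $q/2$ in $[m]^q$ has at most $2^qm^{q/2}$ points. For $m\ge16$, greedy selection gives a set $\mathcal K$ of at least $m^{q/4}$ words with pairwise distance at least $q/2$. Distinct $k,k'\in\mathcal K$ satisfy $q\alpha^2\le\|b_k-b_{k'}\|^2\le2q\alpha^2$.

The Kullback–Leibler divergence between the corresponding laws of the data is at most $nq\alpha^2\le\frac1{10}\log|\mathcal K|$. Decode $k$ by choosing the $b_k$, $k\in\mathcal K$, nearest to $\check g$ in $\|\cdot\|_V$. By Fano's inequality, for $n\ge n_0$ some $k$ is decoded incorrectly with probability at least $0.8$.

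Since $J\log\Gamma_0\le cn$, chi-squared bounds give $\|b_k-b_{k'}\|_V\ge\alpha\sqrt q/2$ for all distinct pairs, with probability at least $0.9$. Incorrect decoding then implies

$$\|\check g-g^*\|_V\ge\frac{\alpha\sqrt q}{4}=\sqrt{\frac{q\log m}{640n}} .$$

All three events occur together with probability at least $0.6$. For $n\ge n_0$, the last bound is at least twice the oracle bound $C\sqrt{q/n}$. Since $q\ge J/3$ and $\log m\ge(\gamma/5)\log\Gamma_0$, the theorem follows. □
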